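# How Much Does It Cost Not to Know the Task? Objective-Free Exploration in Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective-Free Exploration (OFE) asks for a dataset that is collected before the task is known and that suffices for whichever task is revealed later. Lazzati, Mutti and Metelli proposed it as a common generalization of Reward-Free Exploration (RFE) and Inverse Reinforcement Learning (IRL), and asked which other tasks admit such a dataset. We show that, in Linear Markov Decision Processes (MDPs) with dimension $d$ and horizon $H$, *every decision task* does. If an adaptive algorithm designed for a question answers it with $n$ episodes, then the question can be answered from $\widetilde{\mathcal O}(dHn^2+\mathrm{poly}(d,H)\,n)$ episodes collected without knowing it, for any number of states and actions. We prove a matching $\Omega(dHn^2)$ lower bound, whose hard tasks are IRL classification problems. With an additional polynomial factor, the same strategy solves every task whose answers can be verified. Some such condition is needed, since unverifiable tasks can require $n^{\Omega(d)}$ episodes. Finally, we show that, in any class of MDPs, an exploration strategy for IRL with trajectory rewards yields one for all decision tasks.

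## 1 Introduction

An agent often has to explore before it is told what the data will be used for. In Reward-Free Exploration (RFE) [3], it will later have to optimize a reward. In IRL classification [1, 2], it will have to decide whether a reward makes an expert nearly optimal. Lazzati, Mutti and Metelli [1] showed that the same exploration serves both purposes, even in Linear MDPs with large state spaces. This led them to pose the *Objective-Free Exploration* (OFE) problem: how should one explore when even the kind of task is unknown, and which tasks can be solved afterwards? They suggested two more candidates, Matching Performance (MP) and Imitation Learning from Observations (ILfO), and left the problem open.

Three approaches are available. ($i$) One can learn the transition model in total variation. In a Linear MDP the next-state distributions are unrestricted, so the cost grows with the number of states. ($ii$) One can store transitions and *replay* them to an algorithm designed for the task [11, 12, 13]. Existing replay methods need states, or latent states, to recur, or else pay exponentially in the horizon. ($iii$) One can solve the Bellman equations of the task by regression [1, 5, 6]. This scales to large state spaces, but each family of tasks needs its own analysis. Moreover, many questions have no Bellman equation on the state space. Examples are whether a policy meets a history-dependent safety requirement, or which of two learning algorithms will have smaller regret.

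In this paper, we treat all tasks together. We compare the objective-free learner with the best algorithm that knows the task from the start, and we determine how many more episodes the former needs. The main idea is that the *expected outcome* of any adaptive algorithm can be estimated from objective-free data, even when no faithful run of that algorithm can be generated from them.

**Original Contributions.** Our results are the following.

- We prove that replay fails in Linear MDPs. Some tasks that are solvable with $n$ episodes need $(n/8)^{(d-1)/2}$ objective-free episodes (Section 3).
- We introduce *universal exploration*, which only asks to predict the outcome of every $n$-episode algorithm (Section 4).
- We give a universal strategy, SiRe-OFE, that uses $\widetilde{\mathcal O}\big((dHn^2+\mathrm{poly}(d,H)\,n)/\epsilon^2\big)$ episodes at accuracy $\epsilon$. It solves OFE for all decision tasks and all verifiable tasks (Section 5).
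- We prove that the leading term is optimal in $d$, $H$, $n$ and $\epsilon$, up to logarithmic factors. The quadratic price is already necessary for IRL classification (Section 6.1).
- We show that IRL with trajectory rewards is complete for objective-free decision making in every class of MDPs (Section 6.2).

Appendix A discusses related works, and Appendices B–D contain the proofs.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, $\|x\|_A^2=x^\top Ax$, and $\preceq$ for the positive semidefinite order. For a signed measure $q$, we write $q(f)=\sum_xq(x)f(x)$. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $d,H,n,1/\epsilon$.

**Linear MDPs.** An environment is an MDP without reward $\mathcal M=(\mathcal S,\mathcal A,H,s_1,p)$. The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. An episode $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ always starts from $s_1$, and no generative model is available. As in [1, 4], $\mathcal M$ is *linear* with known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if
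$$p_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad \|\phi(s,a)\|_2\le1,\qquad \big\||\mu_h|(\mathcal S)\big\|_2\le\sqrt d,$$
for unknown signed measures $\mu_h=(\mu_h^1,\dots,\mu_h^d)$. We abbreviate $\phi_h=\phi(s_h,a_h)$. The measure $\nu_h=\sum_j|\mu_h^j|$ satisfies
$$p_h(\cdot|s,a)\le\nu_h,\qquad \nu_h(\mathcal S)\le d.\tag{1}$$

**IRL Classification.** Let $J^\pi(r)$ be the expected return of policy $\pi$ under a reward $r$ with values in $[-1,1]$, and let $J^*(r)=\max_\pi J^\pi(r)$. The *(non)compatibility* of $r$ with an expert $\pi^E$ is $\overline{\mathcal C}(r)=J^*(r)-J^{\pi^E}(r)$. IRL classification compares this quantity with a threshold [1].

**Tasks.** A *task* consists of a class $\mathbb M$ of environments with common $(\mathcal S,\mathcal A,H,s_1,\phi)$, a countable answer set $\mathcal Y$, and a set $\mathcal G_{\mathcal M}\subseteq\mathcal Y$ of correct answers for each $\mathcal M\in\mathbb M$. An *$n$-episode algorithm* plays $n$ episodes and chooses each action from its random seed and all past observations. A task is *$n$-solvable* if some such algorithm, the *solver*, answers correctly with probability at least $9/10$ in every $\mathcal M\in\mathbb M$. Since $\mathbb M$ is arbitrary, the solver may exploit any prior knowledge.

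**Objective-Free Exploration.** An *objective-free learner* knows $(\mathcal S,\mathcal A,H,s_1,\phi)$ and $n$, and collects $\tau$ episodes, possibly adaptively. It then receives the task and must answer without further interaction. The task may depend on the environment, but not on the collected data.

## 3 Limitations of Replay

In tabular MDPs, stored transitions can be fed to the solver as if they were fresh. The next statement is essentially known: it combines active coverage [10] with the queues of [12].

**Proposition 3.1.** *In tabular MDPs, an objective-free learner with $\tau\le\widetilde{\mathcal O}(\mathrm{poly}(|\mathcal S|,|\mathcal A|,H)\cdot n)$ solves each $n$-solvable task with probability at least $0.85$.*

One might expect the same to hold in Linear MDPs, with $d$ in place of $|\mathcal S||\mathcal A|$. It does not.

**Theorem 3.2 (Inefficiency of Replay).** *Let $d\ge6$, $n\ge8$ and $H=1$. There are a feature map and a family of $n$-solvable tasks on Linear MDPs such that any objective-free learner that solves each of them with probability at least $9/10$ needs*
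$$\tau\ge(n/8)^{(d-1)/2}.$$

The hard task asks for $n$ states that a given action typically leads to. The solver just plays that action $n$ times. Hence no strategy with $\mathrm{poly}(d,n)$ episodes can generate realistic runs of arbitrary algorithms, and we need a different goal.

## 4 Universal Exploration

**Example 4.1.** Suppose that the features of four actions satisfy $\phi(s,a^3)=\phi(s,a^1)+\phi(s,a^2)-\phi(s,a^0)$. Let $s^0,s^1,s^2$ be next states drawn under $a^0,a^1,a^2$. None of them need be distributed as a next state of $a^3$. Yet, for every function $f$, the quantity $f(s^1)+f(s^2)-f(s^0)$ is an unbiased estimate of the mean of $f$ under $a^3$.

Signed weights thus give access to expectations without giving access to samples. We ask for the same kind of access to entire adaptive interactions. A *statistic* $F$ of an algorithm $\mathfrak B$ is any function of its seed and its episodes, with values in the unit ball of a Hilbert space. Let $v_{\mathcal M}(\mathfrak B,F)$ be the mean of $F$ when $\mathfrak B$ runs in $\mathcal M$.

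**Definition 4.2 (Universal Exploration).** An objective-free learner is *$(n,\epsilon)$-universal* if the following holds for every environment $\mathcal M$, $n$-episode algorithm $\mathfrak B$ and statistic $F$. Upon receiving $(\mathfrak B,F)$ after exploration, it returns $\widehat v$ with
$$\mathbb P\big(\|\widehat v-v_{\mathcal M}(\mathfrak B,F)\|\le\epsilon\big)\ge9/10.$$

We will use this guarantee to solve two kinds of tasks.

**Definition 4.3 (Decision and Verifiable Tasks).** A *decision task* has exactly one correct answer in each environment. A task is *$n$-verifiable up to* sets $\mathcal G'_{\mathcal M}\supseteq\mathcal G_{\mathcal M}$ if, for every $y\in\mathcal Y$, some $n$-episode algorithm accepts with probability at least $9/10$ when $y\in\mathcal G_{\mathcal M}$, and at most $1/10$ when $y\notin\mathcal G'_{\mathcal M}$.

**Remark 4.4.** These two classes are broad.

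- Hypothesis tests are decision tasks. This includes IRL classification with a margin, for rewards that need not be linear or Markovian.
- Estimating any property of $\mathcal M$ within distance $\Delta$, in any metric, is verifiable up to distance $3\Delta$. The verifier runs the solver and accepts $y$ if the two answers are within $2\Delta$.
- Best-policy identification, MP and ILfO [1, Appendix E] ask, for a given reward, for a policy whose return is within $\Delta$ of an unknown target. They are verifiable up to $5\Delta$ with $\mathcal O(n+H^2/\Delta^2)$ episodes. The verifier runs the solver, estimates the returns of both policies within $\Delta/2$, and accepts if the estimates differ by at most $3\Delta$. A constant number of repetitions gives the required confidence.

## 5 SiRe-OFE: A Provably Efficient Algorithm for OFE

SiRe-OFE (Signed Replay for OFE) has an exploration phase and a prediction phase. Its parameters are
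$$\alpha=\frac{\epsilon^2}{640n},\qquad B=n+d,\qquad \lambda=\frac1{100d^2HB},\qquad L=\lceil8\log(100dHB)\rceil .$$

**Exploration phase.** A design routine (Appendix C.1) finds policies $\pi_1,\dots,\pi_J$, with $J=\widetilde{\mathcal O}(dH)$, and positive definite matrices $\Gamma_1,\dots,\Gamma_H$ that describe what these policies cover. They satisfy
$$\max_\pi\ \mathbb E_\pi\sum_{h\in[H]}\min\big\{1,\|\phi_h\|^2_{\Gamma_h^{-1}}\big\}\le\alpha.\tag{2}$$
The learner then collects $B$ independent *batches*. Each batch plays every $\pi_j$ for $\lceil4L/\alpha\rceil$ episodes. Its stage-$h$ features $\phi^i$ and next states $s^i$ define the signed least-squares kernel
$$\widehat p_h(\cdot|s,a)=\sum_i\phi(s,a)^\top\Lambda_h^{-1}\phi^i\;\delta_{s^i},\qquad\Lambda_h=\lambda I+\sum_i\phi^i(\phi^i)^\top .$$

**Prediction phase.** Fix the seed of $\mathfrak B$. The possible runs then form a tree. A *node* $x$ is a sequence of at most $nH$ states returned by the environment, and its children are the sequences $xs'$. If $x$ has length less than $nH$, then $\mathfrak B$ is waiting for a transition at some stage $h_x$, from a state-action pair with feature $\phi_x$. Define the *cost*
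$$c(x)=\|\phi_x\|^2_{\Gamma_{h_x}^{-1}},$$
and let $C(x)$ be the total cost of the proper prefixes of $x$.

A node is a *leaf* if it has length $nH$, or if $C(x)+c(x)>1/8$. In the second case, we say that the run is *cut*. We delete all descendants of leaves, so $C\le1/8$ everywhere. Let $\overline F$ equal $F$ on nodes of length $nH$ and zero elsewhere.

Runs are divided into *segments*. The segment from a leaf is empty. The segment from any other node $x$ makes at least one step, and it stops at the first subsequent node $y$ such that
$$y\text{ is a leaf},\quad\text{or}\quad y\text{ ends an episode},\quad\text{or}\quad C(y)+c(y)-C(x)>\frac1{4d}.\tag{3}$$
For a function $f$ on nodes, let $Tf(x)$ be the mean of $f$ at the end of the segment from $x$, under the true kernels $p_h$. Let $\widehat T_kf(x)$ be the same sum over paths, with the signed kernels $\widehat p_h$ of batch $k$ in place of $p_h$. The prediction is
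$$\widehat v=\big(\widehat T_1\widehat T_2\cdots\widehat T_B\overline F\big)(\varnothing),$$
averaged over the seed. Here $\varnothing$ is the root.

**Sample Efficiency.** Our main result is the following.

**Theorem 5.1 (Sample Complexity of SiRe-OFE).** *For all $n\ge1$ and $\epsilon\in(0,1]$, SiRe-OFE is $(n,\epsilon)$-universal for Linear MDPs with*
$$\tau\le\widetilde{\mathcal O}\Big(\frac{dHn^2}{\epsilon^2}+\frac{d^5H^9n}{\epsilon^2}\Big).$$

The estimate multiplies $nH$ signed weights along each path, so the total absolute weight can be exponentially large. Nevertheless, its error is governed by the total cost of a run. A batch of $m$ episodes makes one simulated episode cost about $dH/m$. Simulating $n$ episodes therefore needs $m\approx dHn/\epsilon^2$, and about $n$ batches are used.

**Theorem 5.2 (Solving Unknown Tasks).** *Consider independent runs of the exploration phase with $\epsilon=1/3$, each using $\widetilde{\mathcal O}(dHn^2+d^5H^9n)$ episodes. For every $n$-solvable task on Linear MDPs that is revealed afterwards, the following hold with probability at least $1-\delta$.*

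1. *For a decision task, $\mathcal O(\log(2/\delta))$ runs suffice to find the correct answer, whatever the size of $\mathcal Y$.*
2. *For a task that is $n$-verifiable up to $\mathcal G'_{\mathcal M}$, $\widetilde{\mathcal O}\big(\min\{\log|\mathcal Y|,\,nH\}+\log(2/\delta)\big)$ runs suffice to find an answer in $\mathcal G'_{\mathcal M}$.*

Thus, every sample-efficient algorithm for a decision or verifiable task in Linear MDPs has a sample-efficient objective-free version, and all these versions explore in the same way. By a union bound, one dataset serves $K$ tasks simultaneously at the price of a factor $\log K$. By Remark 4.4, this covers MP and ILfO over finite reward sets.

## 6 Statistical Barriers and the Role of IRL

### 6.1 The Quadratic Price Is Necessary

The price of not knowing the task is linear in $n$ in Proposition 3.1 and quadratic in Theorem 5.1. This difference is intrinsic to large state spaces.

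**Theorem 6.1 (OFE – Lower Bound).** *Let $d\ge6$, $H\ge2$ and $n\ge5$.*

1. *There are a feature map and a family of $n$-solvable decision tasks on Linear MDPs such that any objective-free learner that solves each of them with probability at least $9/10$ needs*
$$\tau\ge\frac{(d-5)(H-1)\,n^2}{25}.$$
*Each task asks whether $\overline{\mathcal C}(r)=0$ or $\overline{\mathcal C}(r)\ge2/(nH)$, for a known expert and a given Markovian reward $r$, which is not linear in $\phi$.*

2. *For every $\epsilon\in(0,1/10]$, there is a feature map for which any $(n,\epsilon)$-universal learner needs*
$$\tau\ge\frac{(d-5)(H-1)\,n^2}{36\,\epsilon^2}.$$

For $n\ge d^4H^8$, the upper and lower bounds match. The minimax sample complexity of OFE over all $n$-solvable decision tasks is $\widetilde\Theta(dHn^2)$, and that of universal exploration is $\widetilde\Theta(dHn^2/\epsilon^2)$.

### 6.2 IRL Is Complete for Objective-Free Decisions

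The appearance of IRL in Theorem 6.1 reflects a fact that needs no linear structure. A *trajectory reward* $R$ assigns a value in $[0,1]$ to each episode. Let $J^*(R)$ be its largest mean over history-dependent policies. As in [1], the purpose of exploration in IRL classification is to estimate $J^*(R)$, since the expert's return is estimated from demonstrations.

**Theorem 6.2 (Completeness of IRL).** *Let $\mathbb M$ be any class of MDPs. Suppose that an objective-free learner with $\tau(\epsilon)$ episodes estimates $J^*(R)$ with expected absolute error at most $\epsilon$, for every $\mathcal M\in\mathbb M$ and every trajectory reward $R$ revealed afterwards. Then $n\cdot\tau\big(\epsilon/(10n)\big)$ episodes suffice for $(n,\epsilon)$-universal exploration on $\mathbb M$, for statistics with values in $[0,1]$.*

In particular, under any form of function approximation, a polynomial objective-free strategy for this IRL problem answers every $n$-solvable yes/no question at polynomial cost.

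## 7 Conclusions

We have determined the price of exploring a Linear MDP without knowing the task. For decision tasks, $n$ task-aware episodes become $\widetilde\Theta(dHn^2)$ objective-free ones. The price remains polynomial for verifiable tasks, and it can be $n^{\Omega(d)}$ without verifiability.

**Limitations.** Our results are statistical: evaluating $\widehat v$ directly takes time exponential in $nH$. The bounds match only when $n$ exceeds a polynomial in $d$ and $H$, which we did not optimize. The lower bounds use $(nH/\epsilon)^{\mathcal O(d)}$ actions. For particular tasks, such as RFE with linear rewards, specialized algorithms remain more efficient than the universal one.

**Future Directions.** For general verifiable tasks, our bounds leave the exponent of $n$ between 2 and 3. It is also open whether the price for decision tasks becomes linear in $n$ when there are few actions.

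## A Related Works

**Exploration without a reward.** RFE and its variants have been studied in tabular MDPs [3, 8, 9] and in Linear MDPs [5, 6, 7]. There, the later task is always to maximize a Markovian reward. The works [1, 2] add IRL classification, and [10] meets arbitrary visitation targets in tabular MDPs. We are not aware of an earlier guarantee for arbitrary tasks in Linear MDPs.

**Evaluating learners from logged data.** Replay methods exist for contextual bandits [11], tabular MDPs [12], and Block MDPs with a learned decoder [13]. They generate runs of the learner, which Theorem 3.2 rules out in our setting. Least-squares evaluation of one fixed Markovian policy is analyzed in [14]. The kernel $\widehat p_h$ is standard [4], and it also appears in [1]. Estimating outcome probabilities through signed mixtures is familiar from quantum simulation [17]. What we add is a variance bound for arbitrary functions of a long adaptive interaction (Lemmas C.3 and C.4).

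**Adaptivity gaps.** Theorem 5.2 resembles the quadratic simulation of adaptive graph property testers by non-adaptive ones [18], although the proofs are unrelated. Adaptivity gaps for best-arm identification in linear bandits are studied in [19].

**Borrowed techniques.** Our design routine combines elimination by average Bellman error [15] with elliptical policy covers [16]. Covering at a cost inversely proportional to the visitation probability was achieved stage by stage in [6]. We give a self-contained version that covers all stages together. The absorbing expert state in our lower bound comes from [1]. That bound also uses the fact that measurements misaligned with a random direction turn a $1/\eta$ testing cost into $1/\eta^2$, as happens in quantum state testing [20].

## B Proofs for Section 3

Proposition 3.1 uses the design routine, so we prove it in Appendix C.4.

### B.1 The Hard Instances

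Let $k=d-2\ge4$, let $\eta\in(0,1]$, and let $Z$ be an integer. The states are $s_1$, $s_E$, and all pairs $(z,b)\in[Z]\times\{\pm1\}$. We call $z$ the *tag*. The actions are $a_E$ and a finite set of unit vectors of $\mathbb R^k$. This set is chosen so that every unit vector $u$ has an action $a(u)$ with $\langle a(u),u\rangle\ge1-\eta/100$.

If $s=s_E$ or $a=a_E$, then $\phi(s,a)=(0,0,1)\in\mathbb R\times\mathbb R^k\times\mathbb R$ and the next state is $s_E$. Otherwise, $\phi(s,a)=(1,a,0)/\sqrt2$ and
$$p_h\big((z,b)\,|\,s,a\big)=\frac{1+b\,\sigma(z)\langle a,\theta_h\rangle}{2Z}.$$
The parameters are $\sigma:[Z]\to\{\pm1\}$ and vectors $\theta_h$ with $\|\theta_h\|_2\le1$. This environment, $\mathcal M(\sigma,\theta)$, is a Linear MDP, with $\||\mu_h|(\mathcal S)\|_2^2=2+2\|\theta_h\|_2^2+1\le d$.

The *label* of $(z,b)$ is $b\,\sigma(z)$. The state is *good* if its label is $+1$ and *bad* otherwise. A unit action $a$ leads to a uniform tag and, independently, to a label with mean $\langle a,\theta_h\rangle$.

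For a learner that plays $\tau$ episodes, draw the $\tau H$ tags in advance. Let $\mathcal E$ be the event that they are distinct. It is independent of the parameters, and $\mathbb P(\mathcal E)\ge0.99$ if $Z\ge50(\tau H)^2$.

**Lemma B.1.** *Let $\sigma$ be uniformly random, fix $\theta$, and condition on $\mathcal E$. The law of the dataset does not depend on $\theta$. Given the dataset, the values $\sigma(z)$ are independent. They are uniform for unobserved tags, and a state reached by action $a$ at stage $h$ has a label with mean $\langle a,\theta_h\rangle$.*

*Proof.* Each observed tag $z$ is new, so $\sigma(z)$ is uniform given the past. Hence the observed bit $b$ and the label $\ell=b\,\sigma(z)$ have joint probability $\frac12\cdot\frac{1+\ell\langle a,\theta_h\rangle}2$. The learner's actions depend on tags and bits only. The joint law of the dataset and the labels is therefore a term free of $\theta$ and of the labels, multiplied by the factors $(1+\ell\langle a,\theta_h\rangle)/2$. ∎

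### B.2 Proof of Theorem 3.2

Let $\eta=1/n$ and $\tau_0=(n/8)^{(d-1)/2}$, and take $Z\ge50\max\{\tau_0,n\}^2$. Each unit vector $u$ defines a task. Its class consists of the environments $\mathcal M(\sigma,u)$ for all $\sigma$, and a correct answer is any set of $n$ distinct good states. Playing $a(u)$ for $n$ episodes and returning the observed states fails with probability at most $1/200+1/100$. So the task is $n$-solvable.

Suppose $\tau<\tau_0$. Draw $\sigma$ and $u$ uniformly and independently, and condition on $\mathcal E$. By Lemma B.1, the learner's actions are independent of $u$. Call an observed tag *sharp* if the action $a$ that produced it has $|\langle a,u\rangle|\ge1-4/n$.

The variable $1-\langle a,u\rangle^2$ has law $\mathrm{Beta}(\frac{k-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{k-1}2,1)$, because the ratio of the two densities is increasing. Hence a tag is sharp with probability at most $(8/n)^{(k-1)/2}$.

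A correct answer has $n$ distinct tags. Given $u$ and the dataset, a named state whose tag is not sharp is good with probability at most $1-2/n$, independently across tags. If fewer than $n/2$ tags are sharp, the answer is thus correct with probability at most $(1-2/n)^{n/2}\le1/e$. Markov's inequality gives
$$0.9\le0.01+\frac1e+\frac{2\tau}n\Big(\frac8n\Big)^{(k-1)/2}.$$
It follows that $\tau\ge\frac n4(n/8)^{(d-3)/2}\ge\tau_0$, a contradiction. ∎

## C Proofs for Section 5

### C.1 The Exploration Phase

Set $\lambda_0=\lambda/(2L)$. Let $Q$ be the least positive integer with
$$(5/4)^Q>\Big(1+\frac{32QdH^4}{\alpha^2\lambda_0}\Big)^{dH},\tag{4}$$
so that $Q=\widetilde{\mathcal O}(dH)$. Set $\gamma=1/(50HQ)$.

**Lemma C.1 (Design).** *There is a routine that uses $\widetilde{\mathcal O}(d^5H^9/\alpha)$ episodes and returns $J<Q$ policies $\pi_j$, matrices $\Gamma_h\succeq\lambda_0I$, and functions $\omega_{j,h}:\mathcal S\times\mathcal A\to[0,1]$. With probability at least $0.99$, inequality (2) holds, $\omega_{j,h}\,\phi\phi^\top\preceq\Gamma_h$ at every $(s,a)$, and*
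$$\Gamma_h\preceq2\lambda_0I+\frac4\alpha\sum_{j\in[J]}\mathbb E_{\pi_j}\big[\omega_{j,h}\,\phi_h\phi_h^\top\big].\tag{5}$$

*Proof.* **The routine.** Start from $\Gamma_h=\lambda_0I$ and proceed in *epochs*. At the start of an epoch, define
$$g_h=\min\{1,\|\phi\|^2_{\Gamma_h^{-1}}\},\qquad\omega_h=\min\{1,\|\phi\|^{-2}_{\Gamma_h^{-1}}\}.$$
For $\vartheta=(\beta,\vartheta_1,\dots,\vartheta_H)$, let
$$V_h^\vartheta(s)=\max_a\big\{\beta g_h(s,a)+\langle\phi(s,a),\vartheta_h\rangle\big\},\qquad V^\vartheta_{H+1}=0.$$
Call $\vartheta$ a *candidate* if $\beta\in[0,1]$, $\|\vartheta_h\|_2\le H\sqrt d$, $0\le\langle\phi,\vartheta_h\rangle\le H-h$ everywhere, and $V_1^\vartheta(s_1)=\alpha$. An episode defines the variables
$$G=\sum_hg_h(s_h,a_h),\qquad X^\vartheta=\sum_h\langle\phi_h,\vartheta_h\rangle,\qquad Y^\vartheta=\sum_hV_{h+1}^\vartheta(s_{h+1}),$$
all of which lie in $[0,H^2]$.

An epoch starts with all its candidates alive and proceeds in *rounds*. If no candidate is alive, the routine terminates. Otherwise, it picks one and plays its greedy policy $\pi$ for $N$ episodes. Let $\widehat{\mathbb E}$ denote the empirical mean over these episodes.

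- If $\widehat{\mathbb E}G\ge\alpha/4$, the round is *successful*. The routine stores $\pi$ and $(\omega_h)_h$ as the next $\pi_j$ and $(\omega_{j,h})_h$. It adds $\alpha^{-1}\widehat{\mathbb E}[\omega_h\phi_h\phi_h^\top]$ to each $\Gamma_h$ and starts a new epoch.
- Otherwise, it keeps alive only the candidates with $\widehat{\mathbb E}[X^\vartheta+Y^\vartheta]\le4H\alpha$ and $|\widehat{\mathbb E}[X^\vartheta-Y^\vartheta]|\le4\gamma H\alpha$.

In any case, the routine halts after $Q^2$ rounds.

**Concentration.** We choose $N$ so that, with probability at least $0.99$, every round satisfies
$$|\widehat{\mathbb E}U-\mathbb E_\pi U|\le\gamma(\mathbb E_\pi U+\alpha)\tag{6}$$
for $U=G$, for all $X^\vartheta$ and $Y^\vartheta$, and for all $\omega_h\langle v,\phi_h\rangle^2$ with $\|v\|_{\Gamma_h}\le1$.

For a single $U\in[0,H^2]$, Bernstein's inequality gives
$$|\widehat{\mathbb E}U-\mathbb E_\pi U|\le\frac\gamma2\mathbb E_\pi U+\frac{2H^2\iota}{\gamma N}$$
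with probability at least $1-2e^{-\iota}$. The variables above are $\mathcal O(H)$-Lipschitz in the bounded parameters $\vartheta$ and $\Gamma_h^{1/2}v$. So they have a uniform $(\gamma\alpha/8)$-net of log-cardinality $\widetilde{\mathcal O}(dH)$. A union bound over the net and the rounds gives (6), with $\iota=\widetilde{\mathcal O}(dH)$ and $N=\lceil4H^2\iota/(\gamma^2\alpha)\rceil$. The routine uses at most $Q^2N=\widetilde{\mathcal O}(d^5H^9/\alpha)$ episodes. We assume (6) from now on.

**Termination implies (2).** Suppose $J^*(g)\ge\alpha$, and let $V^*$ be the optimal value function of the reward $g$. Then $\beta=\alpha/J^*(g)$ and $\vartheta_h=\beta\mu_h(V^*_{h+1})$ define a candidate with $V^\vartheta=\beta V^*$. Since $g\ge0$, every policy satisfies $\mathbb E_\pi V^*_{h+1}(s_{h+1})\le J^*(g)$. Hence $\mathbb E_\pi X^\vartheta=\mathbb E_\pi Y^\vartheta\le H\alpha$. By (6), this candidate passes both tests in every round. So the routine can run out of candidates only if $J^*(g)<\alpha$.

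**Each epoch has fewer than $Q$ unsuccessful rounds.** We have $\mathbb E_\pi[X^\vartheta-Y^\vartheta]=\langle\psi^\pi,e^\vartheta\rangle$, where
$$\psi^\pi=(\mathbb E_\pi\phi_h)_h,\qquad e^\vartheta=\big(\vartheta_h-\mu_h(V^\vartheta_{h+1})\big)_h$$
lie in $\mathbb R^{dH}$, with $\|\psi^\pi\|_2^2\le H$ and $\|e^\vartheta\|_2^2\le4dH^3$. Suppose that rounds $1,\dots,Q$ of an epoch are unsuccessful. Let $\psi^t$ and $e^t$ correspond to the policy and the candidate chosen in round $t$.

Under the greedy policy of $\vartheta$, telescoping gives $X^\vartheta-Y^\vartheta=\alpha-\beta G$. In an unsuccessful round, (6) gives $\mathbb E_\pi G\le\alpha/2$. Therefore $\langle\psi^t,e^t\rangle\ge\alpha/2$.

The candidate of round $t$ survived each round $t'<t$. By (6), the mean of its $X^\vartheta+Y^\vartheta$ under the policy of round $t'$ is at most $5H\alpha$. Applying (6) again,
$$|\langle\psi^{t'},e^t\rangle|\le4\gamma H\alpha+\gamma(5H\alpha+2\alpha)\le\frac\alpha{4Q}.$$
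Let $M_t=\frac{\alpha^2}{32dH^3}I+\sum_{t'<t}\psi^{t'}(\psi^{t'})^\top$. Then $\|e^t\|^2_{M_t}\le\alpha^2/4$, so Cauchy–Schwarz gives $\|\psi^t\|_{M_t^{-1}}\ge1$. Hence $\det M_{t+1}\ge2\det M_t$. This yields $2^Q\le(1+32QdH^4/\alpha^2)^{dH}$, which contradicts (4).

**There are fewer than $Q$ successful rounds.** A successful round multiplies $\prod_h\det\Gamma_h$ by at least
$$\prod_h\big(1+\widehat{\mathbb E}g_h/\alpha\big)\ge1+\widehat{\mathbb E}G/\alpha\ge5/4.$$
It increases the operator norm of each $\Gamma_h$ by at most $1/\alpha$. So $Q$ successes would give $(5/4)^Q\le(1+Q/(\alpha\lambda_0))^{dH}$, which contradicts (4). The routine therefore runs out of candidates in fewer than $Q^2$ rounds, and (2) holds.

**The matrix inequalities.** Let $\Gamma_h^{(j)}\preceq\Gamma_h$ be the matrix at the start of epoch $j$. The definition of $\omega_{j,h}$ gives $\omega_{j,h}\phi\phi^\top\preceq\Gamma_h^{(j)}$. By (6), the matrix added in epoch $j$ is at most $\frac2\alpha\mathbb E_{\pi_j}[\omega_{j,h}\phi_h\phi_h^\top]+\gamma\Gamma_h^{(j)}$. Summing over $j$ and using $\gamma J\le1/2$ gives (5). ∎

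In the rest of this appendix, we condition on an output of the routine that has these properties.

**Lemma C.2.** *With probability at least $0.99$, we have $\Lambda_h\succeq\Gamma_h$ for all batches and stages.*

*Proof.* We use the matrix Chernoff bound [21]. If independent $d\times d$ matrices satisfy $0\preceq A_i\preceq I$ and $\sum_i\mathbb EA_i\succeq LI$, then $\sum_iA_i\succeq\frac L2I$ except with probability $de^{-L/8}$.

Apply it to the matrices $\Gamma_h^{-1/2}\omega_{j,h}\phi_h\phi_h^\top\Gamma_h^{-1/2}$, one for each episode of a batch, together with $2L$ copies of $\lambda_0\Gamma_h^{-1}$. Lemma C.1 gives the hypotheses. The sum is at most $\Gamma_h^{-1/2}\Lambda_h\Gamma_h^{-1/2}$, and $L\ge2$. A union bound over the $BH$ pairs concludes the proof. ∎

### C.2 Proof of Theorem 5.1

**An unbiased version of the estimator.** The following construction is used only in the analysis. For each batch and stage, we regard every observed transition as a pair $(\phi^i,\xi_i)$ with $\xi_i=\delta_{s^i}$. We add $d$ fictitious pairs
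$$\Big(\sqrt\lambda\,e_j,\ \ \frac{\chi_j}{\lambda d}\sqrt\lambda\,\mu_h^j\Big),\qquad j\in[d],$$
where $e_j$ is the $j$-th basis vector and the $\chi_j$ are independent $\mathrm{Bernoulli}(\lambda d)$ coins. From now on, $i$ ranges over both kinds of pairs, so that $\Lambda_h=\sum_i\phi^i(\phi^i)^\top$.

Within a batch, let $\mathcal F_h$ be generated by all states and actions up to stage $h$ and by the coins of earlier stages. Given $\mathcal F_h$, the stage-$h$ measures $\xi_i$ are independent. For every Hilbert-valued function $u$ on $\mathcal S$, they satisfy
$$\mathbb E[\xi_i|\mathcal F_h]=\langle\phi^i,\mu_h\rangle,\qquad\mathbb E\big[\|\xi_i(u)\|^2\,\big|\,\mathcal F_h\big]\le\kappa_i(\|u\|^2),\tag{7}$$
for some measure $\kappa_i\le\nu_h$ of mass at most 1. For an observed pair, $\kappa_i$ is the law of its next state. For a fictitious pair, the second moment is $\|\mu_h^j(u)\|^2/d$, so Cauchy–Schwarz allows $\kappa_i=|\mu_h^j|/\sqrt d$.

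Define
$$\widetilde p_h(\cdot|s,a)=\sum_i\phi(s,a)^\top\Lambda_h^{-1}\phi^i\,\xi_i\quad\text{if }\Lambda_h\succeq\Gamma_h,$$
and $\widetilde p_h=p_h$ otherwise. By (7), $\mathbb E[\widetilde p_h|\mathcal F_h]=p_h$. Let $\widetilde T_k$ and $\widetilde v$ be the resulting operators and estimate. All coins are zero with probability at least $1-BHd^2\lambda=0.99$. Together with Lemma C.2, this gives
$$\mathbb P(\widetilde v\ne\widehat v)\le0.02.\tag{8}$$

We now fix the seed of $\mathfrak B$. The next lemma is the central step. Its difficulty is that one batch serves several stages, so the features at a stage are correlated with the errors made at earlier stages. The third stopping rule in (3) keeps this effect small.

**Lemma C.3 (One Segment).** *For every batch $k$, node $x$, and deterministic Hilbert-valued function $f$ on nodes, we have $\mathbb E\,\widetilde T_kf(x)=Tf(x)$ and*
$$\mathbb E\|\widetilde T_kf(x)-Tf(x)\|^2\le4\big(TC(x)-C(x)\big)\max_y\|f(y)\|^2 .$$

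*Proof.* We may assume that $x$ is not a leaf. Call a node *$h$-active* if the segment from $x$, upon reaching that node, takes a step from it at stage $h$. Let $P_h$ be the kernel that moves each $h$-active node to its children according to $p_h$, and leaves all other nodes in place. Define $\widetilde P_h$ in the same way from $\widetilde p_h$. Put
$$q_h=\delta_xP_1\cdots P_h,\qquad\widetilde q_h=\delta_x\widetilde P_1\cdots\widetilde P_h .$$
A segment stays within one episode. Therefore $Tf(x)=q_H(f)$ and $\widetilde T_kf(x)=\widetilde q_H(f)$.

Let $\Xi$ be the supremum of $\mathbb E\|(\widetilde q_H-q_H)(f)\|^2$ over all Hilbert spaces and all deterministic $f$ with $\max_y\|f(y)\|\le1$. It is finite, since the total variation of $\widetilde q_H$ is bounded by a deterministic constant. We must show that $\Xi\le4(TC(x)-C(x))$.

Fix such an $f$ and put $V_h=P_{h+1}\cdots P_Hf$, so that $\|V_h\|\le1$. Then
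$$(\widetilde q_H-q_H)(f)=\sum_h\widetilde q_{h-1}(\widetilde P_h-P_h)V_h.\tag{9}$$
The measure $\widetilde q_{h-1}$ is $\mathcal F_h$-measurable, so the summands are martingale differences. This proves unbiasedness and shows that the summands are orthogonal.

The $h$-th summand vanishes unless $\Lambda_h\succeq\Gamma_h$. On that event, (7) gives, for every $\mathcal F_h$-measurable signed measure $\rho$,
$$\mathbb E\big[\|\rho(\widetilde P_h-P_h)V_h\|^2\,\big|\,\mathcal F_h\big]\le\sum_i\sum_{s'}\kappa_i(s')\Big\|\sum_{y\ h\text{-active}}\rho(y)\,\phi_y^\top\Lambda_h^{-1}\phi^i\;V_h(ys')\Big\|^2.\tag{10}$$
We bound (10) in two ways.

*First bound.* Take the probability measure $\rho=q_{h-1}$. Note that
$$\sum_i(\phi_y^\top\Lambda_h^{-1}\phi^i)^2=\|\phi_y\|^2_{\Lambda_h^{-1}}\le c(y).$$
By Jensen's inequality and $\kappa_i(\mathcal S)\le1$, expression (10) is at most $\sum_{y\ h\text{-active}}q_{h-1}(y)c(y)$. The sum of these quantities over $h$ is $TC(x)-C(x)$.

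If $c(x)>1/(4d)$, the segment has a single step, and $\widetilde q_{h_x-1}=q_{h_x-1}=\delta_x$. The first bound then proves the lemma. So assume $c(x)\le1/(4d)$. By (3), the costs of the active nodes along any path now sum to at most $1/(4d)$.

*Second bound.* For a general $\rho$, put
$$u(s')=\sum_{y\ h\text{-active}}\rho(y)\,\phi_y\otimes V_h(ys').$$
This is a $d$-tuple of Hilbert-space vectors, on which $d\times d$ matrices act. Replacing each $\kappa_i$ by $\nu_h$ and summing over $i$, we bound (10) by
$$\sum_{s'}\nu_h(s')\big\langle u(s'),\Lambda_h^{-1}u(s')\big\rangle\le\sum_{s'}\nu_h(s')\big\|\Gamma_h^{-1/2}u(s')\big\|^2.\tag{11}$$
For an $h$-active node $y$, define the deterministic vector
$$W_h(y)=\Big(\sqrt{\nu_h(s')}\;\Gamma_h^{-1/2}\phi_y\otimes V_h(ys')\Big)_{s'\in\mathcal S}.$$
Give the same value to all descendants of $y$, and set $W_h=0$ on nodes with no $h$-active prefix. By (1), $\|W_h(y)\|^2\le d\,c(y)$ for $h$-active $y$. Hence $W=(W_1,\dots,W_H)$ satisfies $\|W\|^2\le1/4$ at every node.

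Take $\rho=\widetilde q_{h-1}-q_{h-1}$. This measure gives no weight to proper descendants of $h$-active nodes, so the right side of (11) equals $\|\rho(W_h)\|^2$. Moreover, $P_{h'}W_h=W_h$ for all $h'\ge h$, which gives
$$\rho(W_h)=\mathbb E\big[(\widetilde q_H-q_H)(W_h)\,\big|\,\mathcal F_h\big].$$
By Jensen's inequality and the definition of $\Xi$,
$$\sum_h\mathbb E\|(\widetilde q_{h-1}-q_{h-1})(W_h)\|^2\le\mathbb E\|(\widetilde q_H-q_H)(W)\|^2\le\Xi/4 .$$

*Conclusion.* In (9), write $\widetilde q_{h-1}=q_{h-1}+(\widetilde q_{h-1}-q_{h-1})$ and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ on each summand. Applying the two bounds and taking the supremum over $f$, we get
$$\Xi\le2\big(TC(x)-C(x)\big)+\Xi/2 .$$
Since $\Xi$ is finite, the claim follows. ∎

**Lemma C.4 (All Segments).** *For $0\le k\le B$, let $\widetilde f_k=\widetilde T_{k+1}\cdots\widetilde T_B\overline F$ and $f_k=T^{B-k}\overline F$. Then $\mathbb E\widetilde f_k=f_k$ and, at every node $x$,*
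$$D_k(x):=\mathbb E\|\widetilde f_k(x)-f_k(x)\|^2\le8\big(T^{B-k}C(x)-C(x)\big).$$

*Proof.* We use backward induction. The case $k=B$ is trivial, so suppose the claim holds for $k$. Since $0\le C\le1/8$, we have $D_k\le1$. Hence $\mathbb E\|\widetilde f_k(y)\|^2=\|f_k(y)\|^2+D_k(y)\le2$ at every node. Write
$$\widetilde f_{k-1}-f_{k-1}=(\widetilde T_k-T)\widetilde f_k+T(\widetilde f_k-f_k).$$
The function $\widetilde f_k$ depends only on the batches after $k$ and their coins. Given these, the first term has mean zero. This proves unbiasedness and shows that the two terms are orthogonal.

Now regard $y\mapsto\widetilde f_k(y)$ as a *deterministic* function with values in the Hilbert space of square-integrable functions of the later batches and coins. Its squared norm is at most 2. Lemma C.3 bounds the second moment of the first term by $8(TC-C)$. Jensen's inequality bounds that of the second term by $TD_k$. Therefore
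$$D_{k-1}\le8(TC-C)+TD_k\le8(T^{B-k+1}C-C).\qquad∎$$

**Completing the proof.** We first show that every path reaches a leaf within $B$ segments. At most $n$ segments stop at a leaf or at the end of an episode. For any other segment, its cost plus the cost of the following step exceeds $1/(4d)$. Summing these quantities counts each step at most twice, so the sum is at most $1/4$. Hence there are fewer than $d$ such segments.

It follows that $f_0(\varnothing)$ is the mean of $F\cdot\mathbb 1\{\text{the run is not cut}\}$ in the true environment.

Inequality (2) bounds an optimal return, so it applies to every episode of $\mathfrak B$, conditionally on the earlier ones. The sum of $\min\{1,c\}$ over a full true run therefore has mean at most $n\alpha$. This has two consequences:

- $T^BC(\varnothing)\le n\alpha$, so $D_0(\varnothing)\le8n\alpha$ by Lemma C.4.
- By Markov's inequality, the run is cut with probability at most $8n\alpha$.

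Let $\overline v$ be the average of $f_0(\varnothing)$ over the seed. By Jensen's inequality,
$$\mathbb E\|\widetilde v-\overline v\|^2\le8n\alpha=\frac{\epsilon^2}{80},\qquad\|\overline v-v_{\mathcal M}(\mathfrak B,F)\|\le8n\alpha\le\frac\epsilon2 .$$
Chebyshev's inequality gives $\mathbb P(\|\widetilde v-\overline v\|>\epsilon/2)\le0.05$. Adding (8) and the failure probability of Lemma C.1, the total failure probability is at most $0.08$.

The batches use $BJ\lceil4L/\alpha\rceil=\widetilde{\mathcal O}((n+d)dHn/\epsilon^2)$ episodes, and the design routine uses $\widetilde{\mathcal O}(d^5H^9n/\epsilon^2)$. ∎

### C.3 Proof of Theorem 5.2

**Decision tasks.** Let $\mathfrak B$ be the solver, and let $F\in\ell^2(\mathcal Y)$ be the basis vector of its answer. The mean of $F$ is at least $0.9$ at the correct answer and at most $0.1$ elsewhere. If $\widehat v$ is within $1/3$ of this mean, the correct answer is its only coordinate above $1/2$. A majority vote over $\mathcal O(\log(2/\delta))$ runs concludes the proof.

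**Verifiable tasks.** Suppose we have a finite list $\mathcal L\subseteq\mathcal Y$ that intersects $\mathcal G_{\mathcal M}$. Take $\mathcal O(\log(2|\mathcal L|/\delta))$ runs that are independent of the list. For each $y\in\mathcal L$, compute the median of the predicted acceptance probabilities of its verifier. With probability at least $1-\delta/2$, all medians are accurate to $1/3$. Then some median exceeds $1/2$, and every $y$ whose median exceeds $1/2$ lies in $\mathcal G'_{\mathcal M}$. The choice $\mathcal L=\mathcal Y$ gives the bound with $\log|\mathcal Y|$.

For the other bound, we build a shorter list. Draw the solver's seed. By Markov's inequality, with probability at least $4/5$ the resulting deterministic solver succeeds with probability at least $1/2$. Take one run of the exploration phase, with $\tau$ episodes. List the solver's answers on all sequences of $nH$ next states that occur in this dataset. There are at most $(\tau H)^{nH}$ of them.

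For the analysis only, consider the statistic $F=\mathbb 1\{\text{the answer is in }\mathcal G_{\mathcal M}\}$. For a seed as above, Theorem 5.1 gives $\widehat v\ge1/2-1/3>0$ with probability at least $0.9$. But $\widehat v$ is a linear combination of the values of $F$ on the listed sequences. So one of the listed answers is correct.

Repeating this $\mathcal O(\log(2/\delta))$ times gives a list that intersects $\mathcal G_{\mathcal M}$ with probability at least $1-\delta/2$. Its size satisfies $\log|\mathcal L|=\mathcal O(nH\log(\tau H)+\log(2/\delta))$. ∎

### C.4 Proof of Proposition 3.1

Use indicator features, so that $d=|\mathcal S||\mathcal A|$ and all matrices are diagonal. Run the exploration phase with $\epsilon=1$, but collect only one batch. Generate its transitions by reading from an infinite i.i.d. sequence of next states attached to each triple $(s,a,h)$.

Let the solver read the same sequences from their beginning. Its run has the true law. The learner can reproduce this run from the batch, unless the solver visits some triple more than $N_h(s,a)$ times, where $N_h(s,a)$ is the count in the batch.

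By Lemmas C.1 and C.2, except with probability $0.02$, the number $N_h(s,a)+1$ is at least the corresponding diagonal entry of $\Gamma_h$. Exceeding a count then forces the sum of $\min\{1,c\}$ over the run to be at least 1. By (2), this has probability at most $n\alpha\le0.01$. So the learner succeeds with probability at least $0.87$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

**Instances.** Put $H'=H-1$. Let $\zeta=5$ for the first claim and $\zeta=6\epsilon$ for the second. We use the family of Appendix B.1 with
$$\eta=\frac\zeta{nH'},\qquad\tau_0=\frac{(d-5)H'n^2}{\zeta^2},\qquad Z\ge50(\tau_0H)^2 .$$
Given $\sigma$ and unit vectors $u=(u_1,\dots,u_H)$, define two environments. For $h<H$, environment $\mathcal M_0$ has $\theta_h=u_h$ and environment $\mathcal M_1$ has $\theta_h=(1-\eta)u_h$. Both have $\theta_H=0$. At a stage $h<H$, action $a(u_h)$ leads to a bad state with probability at most $\eta/200$ in $\mathcal M_0$, and at least $\eta/2$ in $\mathcal M_1$.

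**A task-aware test.** Let $\mathfrak B$ play $a(u_1),\dots,a(u_H)$ in each of $n$ episodes. Let $F$ indicate that a bad state occurs among $s_2,\dots,s_H$ in some episode. Then
$$v_{\mathcal M_0}(\mathfrak B,F)\le\zeta/200,\qquad v_{\mathcal M_1}(\mathfrak B,F)\ge1-e^{-\zeta/2}.$$
For $\zeta=5$, this shows that deciding between $\mathcal M_0$ and $\mathcal M_1$ is $n$-solvable. For $\zeta=6\epsilon$, the two means differ by at least $3\epsilon-4.5\epsilon^2-0.03\epsilon>2\epsilon$. So, in both claims, the learner must distinguish $\mathcal M_0$ from $\mathcal M_1$ with error probability at most $1/10$, once $(\sigma,u)$ is revealed.

**The test is an IRL classification problem.** Let the expert always play $a_E$. Its trajectory is deterministic and the same in all instances. Set $r_h(s_E,\cdot)=0$ and $r_1(s_1,a_E)=-\eta H'/(2H)$. In all other cases, set
$$r_h(s,a)=\begin{cases}-\mathbb 1\{s\text{ is bad}\}/H&\text{if }a=a(u_h),\\-1&\text{otherwise.}\end{cases}$$
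Following the actions $a(u_h)$ loses at most 1 in total, while any deviation loses at least 1. So following them is optimal among the policies that do not start with $a_E$. Its return is at most $-\eta H'/(2H)$ in $\mathcal M_1$, and at least $-\eta H'/(200H)$ in $\mathcal M_0$. For $\zeta=5$, we get $\overline{\mathcal C}(r)=0$ in $\mathcal M_1$ and $\overline{\mathcal C}(r)\ge2/(nH)$ in $\mathcal M_0$.

**KL-divergence computation.** Suppose $\tau<\tau_0$. Draw $\sigma,u_1,\dots,u_H$ uniformly and independently, and condition on $\mathcal E$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(u,\text{dataset},\sigma)$ under the two hypotheses.

By Lemma B.1, the dataset is independent of $u$ and has the same law in both cases. Given $u$ and the dataset, the two laws differ only in the independent labels of at most $\tau H'$ observed states. A state reached by action $a$ at stage $h<H$ has a label with mean $t=\langle a,u_h\rangle$ under $\mathbb P_0$, and mean $(1-\eta)t$ under $\mathbb P_1$. The KL divergence between these label laws is at most their $\chi^2$ divergence, which is
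$$\frac{\eta^2t^2}{1-(1-\eta)^2t^2}\le\frac{\eta^2t^2}{1-t^2}.$$
The unit vector $a$ is independent of $u_h$. With independent standard Gaussians $G_1,\dots,G_k$, we therefore have
$$\mathbb E\frac{t^2}{1-t^2}=\mathbb E\frac{G_1^2}{G_2^2+\dots+G_k^2}=\frac1{k-3}=\frac1{d-5}.$$
By the chain rule,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\frac{\tau H'\eta^2}{d-5}=\frac\tau{\tau_0}<1 .$$
On the other hand, conditionally on $\mathcal E$, the learner errs with probability at most $0.1/0.99$ under each hypothesis. So the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at least $0.79$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\ge2(0.79)^2>1$, a contradiction. ∎

### D.2 Proof of Theorem 6.2

Run the given learner $n$ times independently, with accuracy $\epsilon/(10n)$. Let $\widehat J_t$ be the estimator obtained from run $t$, clipped to $[0,1]$.

Fix the seed of $\mathfrak B$. For a sequence $x$ of $t-1$ episodes, let $\pi_x$ be the deterministic history-dependent policy that $\mathfrak B$ uses in episode $t$. Define $V_n=F$ and $V_{t-1}(x)=\mathbb E_{\omega\sim\pi_x}V_t(x\omega)$, where $\omega$ denotes an episode. Then $V_0$ is the mean of $F$.

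Set $\widehat V_n=F$ and, going backward,
$$R_x(\omega)=\widehat V_t(x\omega)\cdot\mathbb 1\{\text{all actions of }\omega\text{ agree with }\pi_x\},\qquad\widehat V_{t-1}(x)=\widehat J_t(R_x).$$
An episode that agrees with $\pi_x$ is at least as likely under $\pi_x$ as under any other policy. Since $R_x\ge0$, it follows that
$$J^*(R_x)=\mathbb E_{\omega\sim\pi_x}\widehat V_t(x\omega).$$
The reward $R_x$ depends only on runs $t+1,\dots,n$, so the guarantee of run $t$ applies to it. Hence
$$\max_x\mathbb E|\widehat V_{t-1}(x)-V_{t-1}(x)|\le\frac\epsilon{10n}+\max_{x'}\mathbb E|\widehat V_t(x')-V_t(x')|.$$
Summing over $t$ gives $\mathbb E|\widehat V_0-V_0|\le\epsilon/10$. Averaging over the seed preserves this bound, and Markov's inequality concludes the proof. ∎
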